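\documentclass[a4paper,12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

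\title{A Short Proof that Weak Proximal Oracle Methods\\ Cannot Be Accelerated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber recently showed that methods for composite convex optimization which use a weak proximal oracle in place of the exact prox operator cannot attain accelerated rates. His result consists of four lower bounds, for smooth and nonsmooth objectives and for deterministic and randomized methods, and rests on two separate constructions. We derive all four from one explicit family of polytopes, using an exchange of vertices and a counting argument. The proof needs no resisting oracle and no concentration inequality, and loses nothing in the constants or the dimension. It also removes the logarithmic factor from the randomized bounds, and extends them from the $1$-fold to the $k$-fold sparse projection oracle.
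\end{abstract}

\section{Introduction}

Our subject is the composite problem
\begin{align}\label{eq:prob}
\min_{\w\in\reals^n}\left\{F(\w):=f(\w)+\R(\w)\right\},
\end{align}
where $f:\reals^n\to\reals$ is convex and $\R$ is proper, closed and convex. All norms are Euclidean. Let $F^*$ be the optimal value and $\mathcal X^*\neq\emptyset$ the set of minimizers, and suppose that $F$ grows quadratically, that is, $F(\w)-F^*\ge\frac\alpha2\dist(\w,\mathcal X^*)^2$ for some $\alpha>0$. There are two regimes:
\begin{itemize}
\item the \emph{smooth case}, where $\nabla f$ is $\beta$-Lipschitz and we write $\kappa:=\beta/\alpha$;
\item the \emph{nonsmooth case}, where we only have a local bound $G$ on the norms of the subgradients of $f$.
\end{itemize}

With the exact prox operator of $\R$, accuracy $\epsilon$ is reached after $O(\sqrt\kappa\log(1/\epsilon))$ calls in the smooth case \cite{Nesterov}. For nonsmooth constrained problems, restarting the method of \cite{MOPES} takes $O(G/\sqrt{\alpha\epsilon})$ projections. When the minimizers are sparse or of low rank, the following relaxation can be far cheaper to compute \cite{AHHL,GarberKaplan}.

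\begin{definition}[weak proximal oracle]
Given $\y\in\reals^n$ and $\lambda>0$, a weak proximal oracle (WPO) returns a point $\w$ such that $\lambda\norm{\w-\y}^2+\R(\w)\le\lambda\norm{\w^*-\y}^2+\R(\w^*)$ for all $\w^*\in\mathcal X^*$.
\end{definition}

The known WPO-based methods make $O(\kappa\log(1/\epsilon))$ calls in the smooth case and, up to a lower-order term, $O(G^2/(\alpha\epsilon))$ calls in the nonsmooth case \cite[Theorems~7 and~8]{Garber}. The main result of Garber \cite{Garber} is that neither rate can be accelerated. It holds even when $f$ is strongly convex, $\R$ is an indicator function, and the method has the following stronger oracle.

\begin{definition}[$k$-fold sparse projection oracle]
Let $\R$ be the indicator of a compact convex set $\mK$, and let the unique minimizer of \eqref{eq:prob} be a vertex of $\mK$. For $1\le k\le n$, let $\mC_k$ be the set of convex combinations of at most $k$ vertices of $\mK$. A $k$-fold sparse projection oracle maps each $\y\in\reals^n$ to a point of $\mC_k$ nearest to $\y$.
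\end{definition}

This oracle is a WPO because $\mC_k$ contains the minimizer. We work in the model of \cite{Garber}. A method sees $\mK$ only through the oracle, whose tie-breaking rule is part of the instance. First-order queries to $f$ are free, and an infeasible output has infinite error. A randomized method with $T$ calls is a random choice of a deterministic method with at most $T$ calls.

Garber treats deterministic methods with a resisting oracle, which builds a chain of vertices from adaptively chosen orthonormal vectors. For randomized methods he uses a second set, the convex hull of a point and a union of spheres, together with Hoeffding's inequality and a union bound over all histories. The second argument is limited to $k=1$ and loses a logarithmic factor. Each set is then paired with its own smooth and nonsmooth objectives.

We replace both arguments with a single shorter one. Table~\ref{tab:results} compares the statements: our Theorems~\ref{thm:nonsmooth} and~\ref{thm:smooth} contain all four lower bounds. In particular, randomized methods need $\Omega(G^2/(\alpha\epsilon k))$ calls in the nonsmooth case and $\Omega(\kappa/k)$ calls in the smooth case. The proofs use no result of \cite{Garber}, and we do not revisit its upper bounds.

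\begin{table}[t]
\centering
\small
\caption{The error forced on methods that make at most the stated number of calls. For randomized methods the error is in expectation.}
\label{tab:results}
\vspace{6pt}
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llccccc@{}}
\toprule
Regime & Result & $k$ & $n$ & \#Calls & Deterministic & Randomized\\
\midrule
Nonsmooth & \cite[Thm.~2]{Garber} & any & $6N$ & $N/(4k)$ & $G^2/(36\alpha N)$ & \\
 & \cite[Thm.~5]{Garber} & $1$ & $2N$ & $N/(128\log 2N)$ & & $G^2/(128\alpha N)$\\
 & Theorem~\ref{thm:nonsmooth} & any & $\ge2N$ & $N/(4k)$ & $G^2/(32\alpha N)$ & $G^2/(128\alpha N)$\\
\midrule
Smooth & \cite[Thm.~3]{Garber} & any & $6N$ & $N/(4k)$ & $\alpha/4$ & \\
 & \cite[Thm.~6]{Garber} & $1$ & $2N$ & $N/(128\log 2N)$ & & $\alpha/8$\\
 & Theorem~\ref{thm:smooth} & any & $\ge2N$ & $N/(4k)$ & $\alpha/2$ & $\alpha/8$\\
\bottomrule
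\end{tabular}

\vspace{5pt}
\begin{minipage}{0.96\textwidth}
\footnotesize
The deterministic and randomized bounds of \cite{Garber} require $N\ge5$ and $N\ge8$, respectively, and ours require $N\ge2$. In the smooth case all feasible sets have diameter at most $2$. There \cite{Garber} takes $N=\lfloor(\kappa-5)/16\rfloor$ and $N=\lfloor(\kappa-2)/32\rfloor$, respectively, and we allow every $N\le3(\kappa-1)/32$, which includes both.
\end{minipage}
\end{table}

\subsection{Relation to earlier proofs}

We keep the plan of \cite{Garber}: fix the objective, hide a target vertex in the feasible set, and convert distance from the target into error by strong convexity. The signed coordinate vectors in our vertices, the idea of exchanging the target for another vertex, and the nonsmooth objective also come from that paper.

We read hidden signs in the order dictated by the query, as in the string guessing problem of Braun, Guzm\'an and Pokutta \cite{BGP} and in Garg, Kothari, Netrapalli and Sherif \cite[Lemma~8]{GKNS}. Both build on Nemirovsky and Yudin \cite{NY}, and \cite{BGP} likewise uses this device to remove a logarithm caused by a union bound. Pokutta \cite{Pokutta} applies a similar argument to linear minimization oracles. The relabeling at the end of the proof of Lemma~\ref{lem:exchange} is the standard reason that a sparse projection onto the simplex keeps the largest coordinates \cite{KBCK}.

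What is new is the polytope. In one block of coordinates, the target puts all its mass on a single hidden coordinate, while every other vertex splits the same mass between two coordinates. The target is therefore useless to a projection unless the query ranks its coordinate near the top. This one observation does the work of both the adaptive chain and the concentration bound. In the other block, the target is a multiple of the average of the other vertices, so a diagonal quadratic suffices in the smooth case.

\subsection{Organization of the paper}

Section~\ref{sec:construction} defines the polytopes and shows that the target is hard to locate (Theorem~\ref{thm:geometric}). Section~\ref{sec:bounds} adds the objectives and obtains the lower bounds (Theorems~\ref{thm:nonsmooth} and~\ref{thm:smooth}).

\section{Deterministic and Randomized Lower Bounds}

Throughout this section we fix integers $N\ge2$, $n\ge2N$ and $1\le k\le n$. We put $M:=n-N\ge N$ and write points of $\reals^n$ as $\w=(\z,\h)\in\reals^N\times\reals^M$.

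An instance has two secrets, a sign vector $\sigma\in\{-1,1\}^N$ and an index $\ell\in[M]$. We shall answer each query by reading some of the signs and ignoring $\ell$. These answers are exact projections until the method exhausts the signs or guesses $\ell$, and a count shows that it often does neither.

\subsection{The construction}\label{sec:construction}

Let $\mK_{\sigma,\ell}:=\conv(\mV)$, where $\mV$ consists of the points
\begin{align*}
\s^*:=\left(\frac{\sigma}{4N},\ \sqrt2\,\e_\ell\right),
\qquad
\s_{j,a,b}:=\left(\sigma_j\e_j,\ \frac{\e_a+\e_b}{\sqrt2}\right),
\quad j\in[N],\ \ a,b\in[M],\ \ a\ne b.
\end{align*}
We call $\s^*$ the \emph{target}, and $\s_{j,a,b}$ a \emph{decoy} with \emph{label} $j$. For distinct decoys $\s,\s'$,
\begin{align}\label{eq:gram}
\norm{\s}^2=2,\quad
\norm{\s^*}^2=2+\frac1{16N},\quad
0\le\ip{\s}{\s'}\le\frac32,\quad
\frac1{4N}\le\ip{\s}{\s^*}\le1+\frac1{4N}.
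\end{align}
Hence each $\w\in\mV$ is the only maximizer of $\ip{\w}{\cdot}$ over $\mV$, so $\mV$ is the vertex set of $\mK_{\sigma,\ell}$. By \eqref{eq:gram}, this polytope also has diameter at most $2$ and lies in the ball of radius $3/2$ about the origin.

Given a query $\y=(\p,\q)$, we \emph{scan} $\sigma$ as follows. Read the signs $\sigma_j$ in order of nonincreasing $|p_j|$, and call $j$ a \emph{hit} if $\sigma_j=\sign(p_j)$ and a \emph{miss} otherwise, with $\sign(0):=1$. Stop at the $k$th hit, and let $J$ be the set of the $k$ hits. The scan \emph{fails} if it reads all $N$ signs and finds fewer than $k$ hits. Here and below, ties between indices or points go to the lexicographically smallest.

After a successful scan, every index outside $J$ is a miss or is unread, so
\begin{align}\label{eq:scan}
\sigma_jp_j\ge\max\{0,\sigma_ip_i\}\qquad\text{for all } j\in J,\ i\notin J.
\end{align}
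In this case, let $P_\sigma(\y)$ be the point nearest to $\y$ among the convex combinations of at most $k$ decoys with labels in $J$. It depends only on $\y$ and the signs that were read, and not on $\ell$. Finally, let $L(\y)$ be the set of indices of the $2k-1$ largest entries of $\q$ (all of $[M]$ if $2k-1>M$).

\begin{lemma}\label{lem:exchange}
If the scan for $\y$ succeeds and $\ell\notin L(\y)$, then $P_\sigma(\y)$ is a projection of $\y$ onto the set $\mC_k$ associated with $\mK_{\sigma,\ell}$.
\end{lemma}

\begin{proof}
Let $\w$ be a projection of $\y$ onto $\mC_k$, written as a convex combination of at most $k$ distinct vertices with positive weights.

Suppose that the target appears, with weight $\theta>0$. Subtract the other terms from the query, and write
\[
\y'=(\p',\q'):=\y-(\w-\theta\s^*).
\]
These terms involve at most $k-1$ decoys, so they touch at most $k-1$ coordinates of the first block and at most $2k-2$ of the second. Thus $p'_j=p_j$ for some $j\in J$, and $q'_b=q_b$ for some $b\in L(\y)$. The first fact and \eqref{eq:scan} give $\mu:=\max_i\sigma_ip'_i\ge0$. The second gives $q'_b=q_b\ge q_\ell\ge q'_\ell$, because $\ell\notin L(\y)$ and decoys are nonnegative in the second block. Let $i$ attain $\mu$, and consider the decoy $\s:=\s_{i,b,\ell}$. Then
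\[
\ip{\y'}{\s}=\mu+\frac{q'_b+q'_\ell}{\sqrt2}
\ \ge\ \frac\mu4+\sqrt2\,q'_\ell
\ \ge\ \ip{\y'}{\s^*}.
\]
Since $\norm{\s}<\norm{\s^*}$, it follows that $\norm{\y'-\theta\s}<\norm{\y'-\theta\s^*}=\norm{\y-\w}$. Exchanging $\s^*$ for $\s$ therefore gives a point of $\mC_k$ closer to $\y$, a contradiction.

So $\w$ uses only decoys. If it uses a label $i\notin J$, with total weight $t$, then some label $j\in J$ is unused, because $|J|=k$. Change $i$ to $j$ in all decoys that carry it. This replaces the component $t\sigma_i\e_i$ of the first block with $t\sigma_j\e_j$, which preserves $\norm\w$ and, by \eqref{eq:scan}, does not decrease $\ip\y\w$. The new point is again a projection. Repeating this gives a projection whose labels all lie in $J$, and $P_\sigma(\y)$ is at least as close to $\y$.
\end{proof}

We equip $\mK_{\sigma,\ell}$ with the oracle that returns $P_\sigma(\y)$ whenever Lemma~\ref{lem:exchange} applies, and the lexicographically smallest projection onto $\mC_k$ otherwise. This map is fixed in advance and does not depend on the method.

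\begin{theorem}[Geometric lower bound]\label{thm:geometric}
For every randomized method with $T\le N/(4k)$ oracle calls there is a pair $(\sigma,\ell)$ such that its output $\widehat\w$ on $\mK_{\sigma,\ell}$ satisfies $\norm{\widehat\w-\s^*}\ge1$ with probability at least $1/4$.
\end{theorem}

\begin{proof}
By averaging, it suffices to show that every deterministic method has $\norm{\widehat\w-\s^*}\ge1$ for at least a quarter of all pairs $(\sigma,\ell)$. For each $\sigma$, \emph{simulate} the method by answering every query $\y$ with $P_\sigma(\y)$, and abort if a scan fails. The simulation does not involve $\ell$.

We first show that the simulation aborts for at most half of the sign vectors. An aborted simulation has read all $N$ signs. Each time a sign is read for the first time, write down whether it is a hit or a miss. This produces a word of length $N$ with fewer than $kT$ hits, hence fewer than $N/2$. At most $2^{N-1}$ words have this property, as swapping hits and misses shows. Moreover, the word determines $\sigma$. Indeed, when a new sign $\sigma_j$ is about to be read, the signs read earlier determine the current query and the index $j$, and the next letter then gives $\sigma_j$. So at most $2^{N-1}$ sign vectors lead to an abort.

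Now fix a $\sigma$ for which the simulation does not abort, and let $(\widehat\z,\widehat\h)$ be its output. Discard $\ell$ if $\ell\in L(\y)$ for one of the simulated queries $\y$, or if $\lVert\widehat\h-\sqrt2\,\e_\ell\rVert<1$. The points $\sqrt2\,\e_\ell$ are at distance $2$ from each other, so the second condition holds for at most one index. The number of discarded indices is therefore at most
\[
(2k-1)T+1\le\max\{2kT,1\}\le\frac N2\le\frac M2.
\]
For every remaining $\ell$, the oracle of $\mK_{\sigma,\ell}$ answers each simulated query $\y$ with $P_\sigma(\y)$. The true run then coincides with the simulation, and $\norm{\widehat\w-\s^*}\ge\lVert\widehat\h-\sqrt2\,\e_\ell\rVert\ge1$.
\end{proof}

\subsection{The lower bounds}\label{sec:bounds}

It remains to find one objective that is minimized at the target for every $(\sigma,\ell)$. The same computation serves both regimes.

\begin{lemma}\label{lem:objective}
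Let $\alpha,R>0$ and $c\ge8\alpha R/3$. Let $\phi:\reals^N\to\reals$ be a convex function with gradient $c\sigma$ at $R\sigma/(4N)$ for every sign vector $\sigma$, and put
\[
f(\w):=\frac\alpha2\norm\w^2+\phi(\z),\qquad \w=(\z,\h).
\]
Then the vertex $R\s^*$ is the unique minimizer of $f$ over $R\mK_{\sigma,\ell}$. Every randomized method with at most $N/(4k)$ calls has, on one of these sets, error at least $\alpha R^2/2$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
The gradient of $f$ at $R\s^*$ is $\g=\alpha R\s^*+c(\sigma,0)$. Every decoy $\s$ satisfies $\ip{(\sigma,0)}{\s-\s^*}=3/4$ and, by \eqref{eq:gram}, $\ip{\s^*}{\s-\s^*}\ge-2$. Hence
\[
\ip{\g}{\s-\s^*}\ge\frac{3c}4-2\alpha R\ge0.
\]
By strong convexity, $f(\w)-f(R\s^*)\ge\frac\alpha2\norm{\w-R\s^*}^2$ for all $\w\in R\mK_{\sigma,\ell}$. We use the same $f$, with the same choice of subgradients, for all $(\sigma,\ell)$, so a method can answer its own first-order queries. Theorem~\ref{thm:geometric}, with the sets and their oracles scaled by $R$, completes the proof.
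\end{proof}

\begin{theorem}[The nonsmooth case]\label{thm:nonsmooth}
Let $\alpha,G>0$, $N\ge2$, $n\ge2N$ and $1\le k\le n$. Consider a randomized method that makes at most $N/(4k)$ calls to a $k$-fold sparse projection oracle and any number of first-order queries. There is an instance in $\reals^n$, with a polytope as feasible set, an $\alpha$-strongly convex objective whose subgradients have norm at most $G$ on a ball containing this set, and a unique minimizer that is a vertex, on which
\[
F(\widehat\w)-F^*\ge\frac{G^2}{32\alpha N}
\]
with probability at least $1/4$. In particular, this inequality holds with certainty if the method is deterministic, and in general $\E[F(\widehat\w)-F^*]\ge G^2/(128\alpha N)$.

Consequently, if $G^2/(\alpha\epsilon)>256$, then guaranteeing expected error at most $\epsilon$ on all such instances takes more than $G^2/(1024\,\alpha\epsilon k)$ calls.
\end{theorem}

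\begin{proof}
Apply Lemma~\ref{lem:objective} with
\[
\phi(\z)=\frac{2G}3\norm\z,\qquad R=\frac{G}{4\alpha\sqrt N},\qquad c=\frac{2G}{3\sqrt N}=\frac{8\alpha R}3.
\]
Then $\alpha R^2/2=G^2/(32\alpha N)$. The feasible set lies in the ball $\norm\w\le3R/2$, on which all subgradients have norm at most $3G/(8\sqrt N)+2G/3\le G$. For the last claim, take for $N$ the largest integer strictly below $G^2/(128\alpha\epsilon)$. Then $N\ge2$ and $N\ge G^2/(256\alpha\epsilon)$.
\end{proof}

\begin{theorem}[The smooth case]\label{thm:smooth}
Let $\alpha,\beta>0$, $\kappa=\beta/\alpha$, $2\le N\le3(\kappa-1)/32$, $n\ge2N$ and $1\le k\le n$. Consider a randomized method that makes at most $N/(4k)$ calls to a $k$-fold sparse projection oracle and any number of first-order queries. There is an instance in $\reals^n$, with a polytope of diameter at most $2$ as feasible set, an $\alpha$-strongly convex and $\beta$-smooth quadratic objective, and a unique minimizer that is a vertex, on which
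\[
F(\widehat\w)-F^*\ge\frac\alpha2
\]
with probability at least $1/4$. In particular, this inequality holds with certainty if the method is deterministic, and in general $\E[F(\widehat\w)-F^*]\ge\alpha/8$.

Consequently, if $\kappa\ge23$, then guaranteeing expected error below $\alpha/8$ on all such instances, or error below $\alpha/2$ deterministically, takes $\Omega(\kappa/k)$ calls.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:objective} with
\[
\phi(\z)=\frac{\beta-\alpha}2\norm\z^2,\qquad R=1,\qquad c=\frac{\beta-\alpha}{4N}\ge\frac{8\alpha}3.
\]
The objective is $f(\z,\h)=\frac\beta2\norm\z^2+\frac\alpha2\norm\h^2$, which is $\alpha$-strongly convex and $\beta$-smooth. For the last claim, take $N=\lfloor3(\kappa-1)/32\rfloor$.
\end{proof}

\begin{remark}[Tightness]
For $k=1$ and $G^2/(\alpha\epsilon)>256$, Theorem~\ref{thm:nonsmooth} is optimal up to a constant factor. One call yields a feasible point, whose error is at most $G^2/(2\alpha)$ by strong convexity. Given this point and the enclosing ball, the method of \cite[Theorem~8 and the remark after it]{Garber} reaches accuracy $\epsilon$ with $O(G^2/(\alpha\epsilon))$ further calls.
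\end{remark}

\end{document}
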